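# ONE BAD MDP IS ENOUGH: A SHORT PROOF OF THE REGRET LOWER BOUND FOR INEXPERIENCED RL AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the lower bound of Fraser and Létourneau for an agent that has taken $N=(1-\epsilon)n$ steps in a family of MDPs which $\nu$-uniformly $\alpha$-shatters $n$ states. Their proof reaches regret $\epsilon\alpha\nu/2$ by averaging over exponentially many MDPs and evaluating a binomial sum. We write down a single MDP instead and obtain $\epsilon\alpha\nu$, which is sharp. The original argument assumes, without listing it as a hypothesis, that regret incurred on part of the state space is a lower bound for total regret. We show that the printed statement is false without such an assumption. Our bound on the regret incurred at unexplored states is unconditional, and our bound on total regret uses only an inequality that the original proof also uses.

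## 1 INTRODUCTION

An agent in reinforcement learning (RL) has no direct evidence about states where it has never acted. If its environment can vary independently at many frequently visited states, a short period of experience should therefore not suffice to find a good policy. Fraser & Létourneau (2022) formalize this with *uniform shattering*, a complexity notion for families of MDPs adapted from semi-supervised learning (Fraser, 2016). Their Theorem 1 asserts that if $n$ states are $\nu$-uniformly $\alpha$-shattered, the policy learned in $(1-\epsilon)n$ steps has regret at least $\epsilon\alpha\nu/2$ on some member of the family, even when dynamics and rewards are held fixed at the explored states. Their proof averages over all ways of completing the MDP at the unexplored states, indexes the completions by the set on which the policy errs, and counts these sets by size. We know of no other proof of this theorem. Related later work of Létourneau et al. (2023) derives regret lower bounds for a class of partially observed MDPs from results in semi-supervised learning.

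This note observes that only one completion is needed: the one on which the policy errs at *every* unexplored state. The averaging and counting disappear, and the constant doubles.

One qualification is necessary. Read literally, the printed theorem is false (Example 2), so we do not prove it in that form. Its proof discards terms that can be negative. We state the assumption that permits this, called (D) below, and under it we recover the whole conclusion, including the clause about explored states.

The underlying ideas are classical. Contradicting a learner at each point of a shattered set is the adversary argument behind mistake lower bounds (Littlestone, 1988). We also give a version for expected regret by labelling unseen points with fair coins, as in the VC lower bound and the no-free-lunch theorem (Ehrenfeucht et al., 1989; Shalev-Shwartz & Ben-David, 2014, Chapter 5). Averaging over hard instances is likewise standard in RL; see for example Domingues et al. (2021). What we add is the use of the direct adversary for uniform shattering, the sharp constant, and the identification of the missing hypothesis. The proofs of our theorems use no outside result.

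## 2 SHATTERED MDP FAMILIES - LOWER BOUNDING REGRET WITH A SINGLE MDP

### 2.1 Setting and notation

Fix finite state and action spaces $S$ and $A$, and a set $\Pi=\prod_{s\in S}\Pi_s$ of deterministic stationary policies, where $\Pi_s\subset A$. An MDP $M=(\tau,R)$ consists of transition probabilities $\tau(s'\mid s,a)$ and rewards $R(s,a,s')$. Its *local structure* $M_s=(\tau_s,R_s)$ is the restriction of these to transitions out of $s$. We identify $M$ with the tuple $(M_s)_{s\in S}$.

A *run* $h$ of an agent consists of $N$ observed steps $(x_i,a_i,r_i,x_i')$ together with the policy $\pi\in\Pi$ that the agent then outputs. The states $x_i$, the actions $a_i$ and the output may be selected by any rules, possibly randomized, that depend only on earlier observations. This covers a single trajectory as well as restarts. The states $x_1,\dots,x_N$ are called *explored*.

The MDP enters the probability $P_M(h)$ of a run only through the factors $\tau(x_i'\mid x_i,a_i)\,\mathbf 1[r_i=R(x_i,a_i,x_i')]$. Hence

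$$P_M(h)=P_{M'}(h)\quad\text{whenever } M_s=M'_s \text{ at every state explored in } h. \tag{1}$$

### 2.2 Expected return and regret

Fix an initial distribution $\rho$ and a horizon $T$. For the Markov chain $(s_t)$ induced by $\pi$ in $M$, with $s_1\sim\rho$, put

$$d_M^\pi(s)=\frac1T\sum_{t=1}^T P(s_t=s),\qquad r_M^\pi(s)=\mathbb E_{s'\sim\tau(\cdot\mid s,\pi(s))}R(s,\pi(s),s').$$

The expected return of $\pi$ is $\sum_s d_M^\pi(s)r_M^\pi(s)$. For each $M$, fix a policy $\pi_*\in\Pi$ that maximizes it. The *local regret* of $\pi$ at $s$ is $r_M^{\pi_*}(s)-r_M^\pi(s)$, and its weighted form is

$$w_M(\pi,s)=d_M^{\pi_*}(s)\,r_M^{\pi_*}(s)-d_M^\pi(s)\,r_M^\pi(s).$$

The regret incurred on a set $K\subset S$, and the total regret, are

$$\mathrm{Reg}_M(\pi;K)=\sum_{s\in K}w_M(\pi,s),\qquad \mathrm{Reg}_M(\pi)=\mathrm{Reg}_M(\pi;S).$$

### 2.3 Uniform shattering

The following is Definition 1 of Fraser & Létourneau (2022) in the present notation. (Their inequality starts its time sums at $t=0$. We start at $t=1$, as do their chain, their definition of regret and their proof.)

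**Definition 1.** A family $\mathcal M$ *$\nu$-uniformly $\alpha$-shatters* an $n$-set $\underline S\subset S$ if it contains a product $\underline{\mathcal M}=\prod_{s\in S}X_s$ of sets of local structures, with $|X_s|=2$ on $\underline S$ and $|X_s|=1$ elsewhere, that has the following property. For each $\pi\in\Pi$ and $s\in\underline S$ there is an element $b_s(\pi)\in X_s$ such that, for all $M\in\underline{\mathcal M}$:

1. the local regret of $\pi$ at $s$ exceeds $\alpha$ exactly when $M_s=b_s(\pi)$;
2. in that case the visit frequencies are close enough to $\nu/n$ that

$$w_M(\pi,s)>\frac{\alpha\nu}{n}. \tag{2}$$

We call $s\in\underline S$ *bad* for $(M,\pi)$ when $M_s=b_s(\pi)$. The definition does not control $w_M(\pi,s)$ at other states. To draw a conclusion about total regret, one needs to be able to discard those states:

**(D)** *If $M\in\underline{\mathcal M}$, $\pi\in\Pi$, and $K$ is a set of bad states for $(M,\pi)$, then $\mathrm{Reg}_M(\pi)\ge \mathrm{Reg}_M(\pi;K)$.*

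**Remark 1.** The original proof takes this step in two stages. Writing $U$ for the unexplored part of $\underline S$, its first displayed inequality is

$$\mathrm{Reg}_M(\pi)\ge\mathrm{Reg}_M(\pi;U). \tag{3}$$

Later, on passing to the binomial sum, it also discards the states of $U$ that are not bad. Theorem 1 below invokes (D) for just one MDP, with $K=U$, and there (D) is precisely (3). So Theorem 1 applies whenever the original argument is valid.

**Remark 2.** Condition (D) is automatic if $d_M^\pi$ does not depend on $\pi$, for instance if actions affect only rewards. To see this, change $\pi_*$ at the single state $s$ to play $\pi(s)$. The resulting policy lies in $\Pi$, and its total regret is $w_M(\pi,s)$. Thus every $w_M(\pi,s)$ is nonnegative.

### 2.4 Regret bounds

Throughout, $\alpha\in(0,1/2)$, $\nu\in(0,1)$, the family $\mathcal M$ $\nu$-uniformly $\alpha$-shatters the $n$-set $\underline S$, and $N=(1-\epsilon)n<n$.

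**Theorem 1.** *Take any $N$-step run of any agent in any $M\in\underline{\mathcal M}$. Let $\pi$ be its output and $U$ the set of states of $\underline S$ that it leaves unexplored. There is an $M'\in\underline{\mathcal M}$ that agrees with $M$ at every explored state, produces this run with the same probability, and satisfies*

$$\mathrm{Reg}_{M'}(\pi;U)>\epsilon\alpha\nu .$$

*Under (D), also $\mathrm{Reg}_{M'}(\pi)>\epsilon\alpha\nu$.*

*Proof.* Set $M'_s=b_s(\pi)$ for $s\in U$ and $M'_s=M_s$ otherwise. Since $\underline{\mathcal M}$ is a product, it contains $M'$. No explored state has changed, so by (1) the run, including its output $\pi$, has the same probability in $M'$. Every state of $U$ is bad for $(M',\pi)$, and $|U|\ge n-N=\epsilon n>0$. Summing (2) over $U$ gives

$$\mathrm{Reg}_{M'}(\pi;U)>|U|\,\frac{\alpha\nu}{n}\ge\epsilon\alpha\nu .$$

The last assertion follows from (D) with $K=U$. □

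This is the conclusion of Fraser and Létourneau, with twice their constant. As in their proof, the MDP is selected given the run. When the agent or the environment is random, one may also want an MDP fixed in advance on which the *expected* regret is large. This holds with their constant. The argument is their average, with linearity of expectation in place of the counting.

**Theorem 2.** *Under (D), for every agent there is an $M\in\underline{\mathcal M}$ such that the policy $\pi$ learned from $N$ steps in $M$ satisfies $\mathbb E\,\mathrm{Reg}_M(\pi)\ge\epsilon\alpha\nu/2$.*

*Proof.* Draw $M$ uniformly from $\underline{\mathcal M}$ and run the agent. Condition on the run, which fixes $\pi$ and $U$, and on the local structures outside $U$. By (1) and Bayes' rule, the $M_s$ with $s\in U$ are still independent and uniform, so each $s\in U$ is bad with probability $1/2$. By (D) and (2), the conditional expected regret is at least

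$$\frac{|U|}{2}\cdot\frac{\alpha\nu}{n}\ge\frac{\epsilon\alpha\nu}{2}.$$

The unconditional expectation obeys the same bound, and hence so does the expectation for some fixed $M$. □

**Remark 3.** Neither proof uses the formula for $d_M^\pi$. Both therefore cover the on-policy version, in which regret and Definition 1 refer to the times $N+1,\dots,N+T$.

One could also read Definition 1 more weakly, allowing the bad element of $X_s$ to depend, through $\pi_*$, on the other coordinates of $M$. In the proof of Theorem 2, each $s\in U$ is then still bad with probability $1/2$. The conditional bound in that proof again gives an MDP with the prescribed explored structure on which $\pi$ has regret at least $\epsilon\alpha\nu/2$.

We end with two examples. The first shows that the constants cannot be improved, and the second that (D) cannot be omitted.

**Example 1.** We adapt the chain in Example 1 of Fraser & Létourneau (2022). Take $T>n$, states $1,\dots,T$, initial state $1$, and actions $0,1$. Both actions move $i$ to $i+1$ for $i<T$, and $T$ is absorbing. Fix $\beta>\alpha$. In the MDP indexed by $\theta\in\{0,1\}^n$, action $\theta_i$ at state $i\le n$ earns $\beta$, and all other rewards are $0$.

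Every state has visit frequency $1/T$. So $\{1,\dots,n\}$ is $\nu$-uniformly $\alpha$-shattered with $\nu=n/T$, and (D) holds by Remark 2. An agent can read $\theta_1,\dots,\theta_N$ off its first $N$ rewards and guess the remaining bits by fair coins. In every MDP of the family, its regret is at most $(n-N)\beta/T=\epsilon\beta\nu$ on every run, and equals $\epsilon\beta\nu/2$ in expectation. Letting $\beta$ decrease to $\alpha$ shows that both theorems are sharp.

**Example 2.** Let $S=\{1,\dots,n,u,v\}$, $A=\{0,1\}$ and $T=2$. Allow all policies, and let $\rho$ be uniform on $\underline S=\{1,\dots,n\}$. In the MDP indexed by $\theta\in\{0,1\}^n$, action $\theta_i$ moves $i$ to $u$ and the other action moves $i$ to $v$. The states $u$ and $v$ are absorbing. Fix $\eta\in(0,1)$, and give all these MDPs the same reward function:

$$R(i,a,u)=1\quad(i\in\underline S),\qquad R(v,a,v)=1-\eta,\qquad R=0\ \text{otherwise}.$$

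Let $\mathcal M=\underline{\mathcal M}$ be this product family of $2^n$ MDPs.

Starting from $i$, action $\theta_i$ yields return $1/2$ and the other action yields $(1-\eta)/2$. Every optimal policy therefore plays $\theta_i$ at $i$. The local regret of $\pi$ at $i$ is $1$ if $\pi(i)\ne\theta_i$, and $0$ otherwise. For every MDP and every policy, $d_M^\pi(i)=1/(2n)$, which is *exactly* $\nu/n$ for $\nu=1/2$. At a bad state, $w_M(\pi,i)=\nu/n>\alpha\nu/n$. Hence $\mathcal M$ $\tfrac12$-uniformly $\alpha$-shatters $\underline S$ for every $\alpha\in(0,1/2)$.

However, every policy has total regret at most $\eta/2$ in every member of $\mathcal M$, because reward lost on $\underline S$ is almost entirely repaid at $v$. Take $n$ even, $N=n/2$, $\alpha=1/4$ and $\eta=1/100$. The printed theorem then asserts regret at least $\nu/16=1/32$ on some MDP, whereas no regret exceeds $1/200$. Since $\eta$ is arbitrary, uniform shattering alone implies no positive lower bound on total regret in terms of $\alpha,\nu,\epsilon$ and $n$.

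## 3 CONCLUSION

The lower bound for inexperienced agents follows from making the unfavourable choice at each unexplored shattered state. This gives the sharp constant $\epsilon\alpha\nu$ for each run, while a random choice gives the sharp constant $\epsilon\alpha\nu/2$ in expectation. Uniform shattering controls immediate rewards at the shattered states, so passing to total regret requires an assumption, such as (D), that these losses are not repaid elsewhere. It would be useful to have structural conditions for (D) beyond that of Remark 2, particularly for families in which actions strongly affect the states visited.
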